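\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{model}[theorem]{Model}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\iprod}[1]{\langle#1\rangle}
\newcommand{\Paren}[1]{\left(#1\right)}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{A Simple Analysis of Sparse Tensor PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sparse tensor PCA, one observes $\pmb Y=\pmb W+\sum_{q=1}^r\lambda_q x_{(q)}^{\otimes p}$, where $\pmb W$ is Gaussian noise and the $x_{(q)}\in\R^n$ are approximately flat $k$-sparse unit vectors with disjoint supports. The main theorem of Choo and d'Orsi states that, for each $1\le t\le k$, the supports can be found in time $\cO(rpn^{p+t})$ at signal strength roughly $\sqrt{t(k/t)^p\ln n}$, provided that the $\lambda_q$ are comparable.

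We prove this theorem in about a page, from the scalar Gaussian tail bound and a union bound. The idea is that the planted sign vectors are the only $k$-sparse fixed points of a rounded power step that have large margin. The argument uses no sample splitting, no analysis of a maximizer, no nets and no induction over the spikes. It also removes the assumption that the $\lambda_q$ are comparable.

Finally, we derive the low-degree lower bound of the same paper, with a better constant, from one moment generating function.
\end{abstract}

\section{Introduction}

Sparse tensor principal component analysis asks for a $k$-sparse unit vector $x\in\R^n$, given the order-$p$ tensor
\[
\pmb Y=\pmb W+\lambda x^{\otimes p},
\]
where $\lambda>0$ and the entries of $\pmb W$ are independent standard Gaussians. The case $p=2$ is sparse PCA with Wigner noise, and the case $k=n$ is tensor PCA. In the multi-spike version, the signal is a sum of $r$ such terms with disjoint supports.

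Choo and d'Orsi \cite{CdO21} described a trade-off between signal strength and running time for this problem. Their main theorem gives exact recovery of every support, and a lower bound against low-degree polynomials accompanies it. In this work, we give short, self-contained proofs of both results.

\subsection{Related work}

\subsubsection{Expanding the best seed}
Call a $t$-sparse sign vector a \emph{seed}. For $p=2$ and $r=1$, Ding, Kunisky, Wein and Bandeira \cite{DKWB19} find the seed $u$ that maximizes $\iprod{\pmb Y,u^{\otimes p}}$, and expand it to a full support by one power step. The algorithm of \cite{CdO21} extends this to all $p$ and $r$. Its analysis has five parts:
\begin{enumerate}
\item the data are split into two independent copies, because the best seed depends on the noise;
\item the noise is bounded uniformly over sparse vectors, using nets;
\item the best seed is argued to lie mostly inside one support;
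\item a bound on $\lambda_1/\lambda_r$ controls the effect of its remaining coordinates;
\item the recovered support is removed and the argument is repeated.
\end{enumerate}
The nets could be replaced by a union bound over seeds, but that would leave the other parts in place. The third is the delicate one, and for several non-flat spikes it can fail (Appendix~\ref{sec:example}). Our proof uses none of the five.

\subsubsection{Expanding every seed}
Holtzman, Soffer and Vilenchik \cite{HSV20} expand every seed and select among the results afterwards, so that only one good seed has to be analyzed. We take this idea from them. Seed enumeration goes back to Alon, Krivelevich and Sudakov \cite{AKS98}, and Novikov \cite{Nov23} also uses it for sparse PCA. The analysis in \cite{HSV20} concerns one flat positive spike in the Wishart model. It selects by the top eigenvalue and obtains approximate support recovery.

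What we add is a selection rule, by fixed points and margins, which gives exact recovery of all spikes at once. The map whose fixed points we study resembles a step of the truncated power method \cite{YZ13}. Grouping a union bound by distance from the truth is a standard device in exact recovery (e.g.\ see \cite{ABH16}). For a single flat spike, local search algorithms are analyzed in \cite{LSTZ25}.

\subsubsection{Low-degree lower bounds}
The lower bound of \cite{CdO21} is proved by counting Hermite multi-indices and bounding the resulting double sum. The matrix case appeared in \cite{DKWB19}. We start instead from the overlap formula of Kunisky, Wein and Bandeira \cite[Theorem 2.6]{KWB19}, who applied it to dense tensor PCA. The moment generating function that we then use is familiar from lower bounds for sparse signal detection \cite{Bar02}. Low-degree bounds for estimation, which we do not consider, appear in \cite{FS26,TWZ26}.

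\subsection{Results}

A vector is \emph{$(k,A)$-sparse} if it has exactly $k$ non-zero entries, each of magnitude between $1/(A\sqrt k)$ and $A/\sqrt k$.

\subsubsection{Single and multiple spikes}

\begin{theorem}[Support recovery, Informal]\label{thm:informal}
Let $\pmb Y=\pmb W+\sum_{q=1}^r\lambda_qx_{(q)}^{\otimes p}$, where $\lambda_1\ge\dots\ge\lambda_r>0$ and the $x_{(q)}$ are $(k,A)$-sparse unit vectors with disjoint supports. Let $1\le t\le k$. Put $K=1$ if $r=1$, and $K=A^2$ otherwise. If
\[
\lambda_r\gtrsim K\sqrt{t\Paren{\frac{A^2k}{t}}^p\ln n}\,,
\]
then a deterministic algorithm finds all $r$ supports in time $\cO(n^{p+t})$ with probability at least $0.99$.
\end{theorem}

This contains Theorems 1 and 2 of \cite{CdO21}, including their dependence on $A$ and $p$. It saves a factor $2^{p/2}$ in signal strength and a factor $rp$ in time, and it allows any ratio $\lambda_1/\lambda_r$. Section~\ref{sec:compare} checks these implications, and also covers the hypotheses of the formal recovery theorem in \cite[Section 4]{CdO21}.

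\paragraph{Remark}
Theorems 1 and 2 of \cite{CdO21} assert that an algorithm exists, whereas the formal version attributes the guarantee to Algorithm 3 of that paper. We obtain the guarantee with a different algorithm. Some change is necessary: Appendix~\ref{sec:example} gives an instance that meets the hypotheses and on which Algorithm 3 fails.

\subsubsection{Lower bound}

\begin{theorem}[Low-degree lower bound, Informal]\label{thm:ld-informal}
For a sparse Rademacher spike with expected sparsity $k$, polynomials of degree at most $D$ do not distinguish $\pmb W+\lambda\pmb x^{\otimes p}$ from $\pmb W$ when
\[
\lambda\ll\frac{\sqrt D}{e^{p/2}}\min\left\{\Paren{\frac n{pD}}^{p/4},\ \Paren{\frac k{pD}\Paren{1+\left|\ln\frac{npD}{ek^2}\right|}}^{p/2}\right\}.
\]
\end{theorem}

This is Theorem 3 of \cite{CdO21}, with $e^{p/2}$ in place of $2^p$ and without the restriction $D\le 2n/p$.

\subsection{Notation and outline of paper}

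\paragraph{Notation}
Boldface marks random quantities, and $n,p\ge2$ throughout. The symbols $\gtrsim$ and $\cO(\cdot)$ hide only absolute constants, and $a\ll b$ means $a=o(b)$. The set $V_m$ consists of the vectors in $\{-1,0,1\}^n$ with exactly $m$ non-zero entries. We write $\bar v=v/\|v\|_2$, and $e_\ell$ is the $\ell$-th standard basis vector. Signs are taken entrywise, with $\sign(0)=0$. Running time counts arithmetic operations.

\paragraph{Outline}
Section~\ref{sec:ideas} presents the algorithm and Section~\ref{sec:prelim} lists the standard facts we need. Theorem~\ref{thm:informal} is proved in Section~\ref{sec:recovery}, and Theorem~\ref{thm:ld-informal} in Section~\ref{sec:lowdeg}. No proof depends on Appendix~\ref{sec:example}.

\section{Recovering signal supports via fixed points}\label{sec:ideas}

\begin{model}[Sparse spiked tensor model]\label{model}
We observe $\pmb Y=\pmb W+\sum_{q=1}^r\lambda_qx_{(q)}^{\otimes p}\in\otimes^p\R^n$. Here $\pmb W$ has i.i.d.\ $N(0,1)$ entries, $\lambda_1\ge\dots\ge\lambda_r>0$, and the $x_{(q)}$ are $(k,A)$-sparse unit vectors with disjoint supports. In particular, $rk\le n$. We write $s_{(q)}=\sign(x_{(q)})\in V_k$.
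\end{model}

Fix a failure probability $\delta\in(0,1)$ and set $\tau=4\sqrt{\ln(n/\delta)}$. For non-zero $v\in\{-1,0,1\}^n$, define the \emph{power step} $\pmb\alpha(v)$, its \emph{rounding} $\pmb R(v)$, and the \emph{margin} $\pmb M(v)$ by
\[
\pmb\alpha_\ell(v)=\iprod{\pmb Y,\bar v^{\otimes(p-1)}\otimes e_\ell},\qquad
\pmb R_\ell(v)=\begin{cases}\sign\pmb\alpha_\ell(v)&\text{if }|\pmb\alpha_\ell(v)|>\tau,\\0&\text{otherwise,}\end{cases}\qquad
\pmb M(v)=\min_{\ell\in\supp(v)}v_\ell\,\pmb\alpha_\ell(v).
\]

\begin{algorithm}[H]
\caption{Fixed point search}\label{alg}
\begin{algorithmic}
\State \textbf{Input}: $\pmb Y$, $k$, $t$, $r$, $\delta$.
\State For each $u\in V_t$, compute $w=\pmb R(u)$. Add $w$ to a list if $w\in V_k$ and $\pmb R(w)=w$.
\State \textbf{Return} the first $r$ distinct supports in the list, in order of decreasing margin $\pmb M(w)$.
\end{algorithmic}
\end{algorithm}

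The algorithm works for two reasons. First, a seed made of $t$ entries of $s_{(q)}$ is mapped to $s_{(q)}$. All seeds are tried, so the analysis may fix this one before the noise is drawn. Second, a false vector that is $j$ changes away from the spike it excites most can be a fixed point of large margin only if $j$ independent Gaussians are all large. This is unlikely enough to pay for the $n^{\cO(j)}$ such vectors.

\section{Preliminaries}\label{sec:prelim}

\subsection{Gaussian noise in a power step}
For every fixed $v$, expanding $\pmb Y$ gives
\begin{equation}\label{eq:step}
\pmb\alpha(v)=b(v)+\pmb g(v),\qquad\text{where}\qquad b(v)=\sum_{q=1}^rc_q(v)\,x_{(q)},\qquad c_q(v)=\lambda_q\iprod{x_{(q)},\bar v}^{p-1}.
\end{equation}
The noise $\pmb g_\ell(v)$ is the inner product of the unit tensor $\bar v^{\otimes(p-1)}$ with the slice of $\pmb W$ whose last index is $\ell$. The slices are disjoint, so $\pmb g_1(v),\dots,\pmb g_n(v)$ are independent standard Gaussians. By the Gaussian tail bound,
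\begin{equation}\label{eq:tail}
\eta:=\bbP\big[|N(0,1)|\ge\tau\big]\le2e^{-\tau^2/2}=2(\delta/n)^8\le\frac{\delta}{32n^2}.
\end{equation}

\subsection{Hermite polynomials}\label{sec:hermite}
These are needed only for the lower bound (see \cite[Section 11.2]{OD14}). For a multi-index $\beta$ on the entries of a tensor, the normalized Hermite polynomial $h_\beta$ has degree $|\beta|$, and $h_0=1$. Those with $|\beta|\le D$ form an orthonormal basis, under the law of $\pmb W$, of the polynomials of degree at most $D$. For a fixed tensor $X$, we have $\E\,h_\beta(\pmb W+X)=X^\beta/\sqrt{\beta!}$, where $X^\beta=\prod_iX_i^{\beta_i}$ and $\beta!=\prod_i\beta_i!$.

\section{Fixed Point Recovery Algorithm}\label{sec:recovery}

Theorem~\ref{thm:informal} is the case $\delta=0.01$ of the following statement.

\begin{theorem}[Recovery of approximately flat spikes]\label{thm:main}
In Model~\ref{model}, let $1\le t\le k$ be an integer. Put $K=1$ if $r=1$, and $K=A^2$ if $r\ge2$. Suppose that
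\begin{equation}\label{eq:snr}
\lambda_r\ge16\,KA^p\sqrt{t\Paren{\frac kt}^p\ln\frac n\delta}\,.
\end{equation}
Then Algorithm~\ref{alg} takes time $\cO(n^{p+t})$, and with probability at least $1-\delta$ it returns the sets $\supp(x_{(1)}),\dots,\supp(x_{(r)})$ in some order.
\end{theorem}

Call $w\in V_k$ \emph{stable} if $\pmb R(w)=w$ and $\pmb M(w)\ge3K\tau$. The theorem rests on two lemmas.

\begin{lemma}[The spikes are found]\label{lem:found}
Assume \eqref{eq:snr}. With probability at least $1-\delta/2$, every $s_{(q)}$ is stable and belongs to the list.
\end{lemma}

\begin{lemma}[Nothing else is stable]\label{lem:only}
With probability at least $1-\delta/2$, every stable vector equals $\pm s_{(q)}$ for some $q$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that both events hold. Then each $s_{(q)}$ is in the list with margin at least $3K\tau$, while every listed vector other than the $\pm s_{(q)}$ has margin below $3K\tau$. So the output is correct.

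There are $2^t\binom nt\le2n^t$ seeds. Each needs at most two power steps, and contracting one index at a time computes a power step in time $\cO(n^p+n^{p-1}+\cdots)=\cO(n^p)$. Maintaining the $r$ best distinct supports costs $\cO(rk)\le\cO(n)$ per seed.
\end{proof}

\subsection{Proofs of the two lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:found}]
Let $u_{(q)}\in V_t$ consist of the first $t$ non-zero entries of $s_{(q)}$. By \eqref{eq:tail}, except with probability $2rn\eta\le\delta/2$, we have $\|\pmb g(v)\|_\infty<\tau$ for all $q$ and both $v\in\{u_{(q)},s_{(q)}\}$. Assume that this holds.

Such a $v$ is orthogonal to the other spikes, and $\iprod{x_{(q)},\bar v}\ge\sqrt{t/k}/A$. Hence $b(v)$ vanishes outside $\supp(x_{(q)})$, and for $\ell\in\supp(x_{(q)})$, condition \eqref{eq:snr} gives
\[
s_{(q),\ell}\,b_\ell(v)\ge\lambda_r\Paren{\frac{\sqrt{t/k}}A}^{p-1}\frac1{A\sqrt k}\ge4K\tau .
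\]
Adding the noise leaves $|\pmb\alpha_\ell(v)|<\tau$ outside the support and $s_{(q),\ell}\,\pmb\alpha_\ell(v)\ge3K\tau$ on it. Thus $\pmb R(u_{(q)})=\pmb R(s_{(q)})=s_{(q)}$ and $\pmb M(s_{(q)})\ge3K\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:only}]
Fix $w\in V_k$ different from all the $\pm s_{(q)}$, and drop the argument $w$ in \eqref{eq:step}. Choose $q$ with $|c_q|$ largest. Let $s=s_{(q)}$ if $c_q\ge0$, and $s=-s_{(q)}$ otherwise. Define
\[
I=\{\ell\in\supp(s):w_\ell\ne s_\ell\},\qquad J=\{\ell\in\supp(w):w_\ell\ne s_\ell\}.
\]
Since $w$ and $s$ are distinct elements of $V_k$, these sets have the same size $j=j(w)\ge1$. None of these objects depends on the noise. We claim that
\begin{equation}\label{eq:claim}
\bbP[w\text{ is stable}]\le\eta^j.
\end{equation}

\emph{Case 1: $|c_q|\ge2\tau A\sqrt k$.} For $\ell\in I$ we have $s_\ell b_\ell=|c_q|\,|x_{(q),\ell}|\ge2\tau$. If $w$ is stable, then $\pmb R_\ell(w)=w_\ell\ne s_\ell$, so $s_\ell\pmb\alpha_\ell\le\tau$. Stability therefore forces $|\pmb g_\ell|\ge\tau$ for all $\ell\in I$.

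\emph{Case 2: $|c_q|<2\tau A\sqrt k$.} For $\ell\in J$ we have $w_\ell b_\ell\le2K\tau$. Indeed, if $r\ge2$, then disjointness of the supports and the choice of $q$ give $|b_\ell|\le|c_q|A/\sqrt k\le2A^2\tau$. If $r=1$, then $w_\ell b_\ell=w_\ell s_\ell|b_\ell|\le0$. If $w$ is stable, then $w_\ell\pmb\alpha_\ell\ge3K\tau$. Stability therefore forces $|\pmb g_\ell|\ge\tau$ for all $\ell\in J$.

In both cases \eqref{eq:claim} follows, because the $\pmb g_\ell$ are independent.

It remains to count. The vector $w$ arises from $s$ by erasing the $j$ entries in $I$ and then writing $j$ signs at the positions in $J$. There are $2r$ choices of $s$, so at most $2r\,k^j(2n)^j\le(4n^2)^j$ vectors have $j(w)=j$. By \eqref{eq:tail} and \eqref{eq:claim}, the probability that some false vector is stable is at most
\[
\sum_{j\ge1}(4n^2\eta)^j\le\sum_{j\ge1}(\delta/8)^j\le\delta/2.\qedhere
\]
\end{proof}

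\subsection{The hypotheses of Choo and d'Orsi}\label{sec:compare}

Each of the three recovery statements in \cite{CdO21} assumes at least as much as \eqref{eq:snr}, up to an absolute constant. In the first two, $\delta=0.01$. In the last two, $0<\eps\le1/2$ is a parameter.
\begin{itemize}
\item Their Theorem 1 has $r=1$ and assumes $\lambda\gtrsim\sqrt{t(2A^2k/t)^p\ln n}$. This implies \eqref{eq:snr}, since $K=1$.
\item Their Theorem 2 assumes $\lambda_r\gtrsim\eps^{-1}\sqrt{t(2A^2k/t)^p\ln n}$ and $\lambda_r\gtrsim A^{2p}(2\eps)^{p-1}\lambda_1$. As $\lambda_r\le\lambda_1$, the second condition gives $(A^2\eps)^{p-1}\lesssim1$, so $\eps^{-1}\gtrsim A^2\ge K$. The first condition then implies \eqref{eq:snr}.
\item Their formal theorem assumes
\begin{equation}\label{eq:theirs}
\lambda_r\gtrsim\frac\kappa{(A\eps)^p}\sqrt{t\Paren{\frac kt}^p\ln\frac n\delta},\qquad\lambda_r\ge\kappa\lambda_1,\qquad\kappa\ge5A^{2p}\Paren{\frac\eps{1-\eps}}^{p-1}.
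\end{equation}
Here $1\ge\kappa\ge A^{2p}\eps^{p-1}$. Thus $\eps\le A^{-2}$ and $\kappa/(A\eps)^p\ge A^p/\eps\ge KA^p$, which implies \eqref{eq:snr}.
\end{itemize}

\section{Computational Low-Degree Bound}\label{sec:lowdeg}

We consider the same testing problem as \cite[Section 5]{CdO21}.

\begin{problem}[Detecting a sparse Rademacher spike]\label{prob}
Let $1\le k\le n$. Let $\pmb x\in\R^n$ be independent of $\pmb W$, with i.i.d.\ entries that take each of the values $\pm1/\sqrt k$ with probability $k/(2n)$ and are zero otherwise. Distinguish the law $\mu$ of $\pmb W+\lambda\pmb x^{\otimes p}$ from the law $\nu$ of $\pmb W$.
\end{problem}

\begin{theorem}[Low-degree lower bound]\label{thm:ld}
In Problem~\ref{prob}, let $D\ge1$ be an integer and $0\le\eps\le1/2$. Suppose that
\[
\lambda\le\sqrt{\frac{\eps D}{e^{p+1}}}\,\min\left\{\Paren{\frac n{pD}}^{p/4},\ \Paren{\frac k{pD}\Paren{1+\left|\ln\frac{npD}{ek^2}\right|}}^{p/2}\right\}.
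\]
Then $\sum_{1\le|\beta|\le D}(\E_\mu h_\beta)^2\le2\eps$. Consequently, $(\E_\mu f-\E_\nu f)^2\le2\eps\Var_\nu f$ for every polynomial $f$ of degree at most $D$.
\end{theorem}

The formal statement in \cite{CdO21} has the larger constant $e\cdot4^p$ in place of $e^{p+1}$. Let $\pmb x'$ be an independent copy of $\pmb x$, and put
\[
y=\frac{npD}{k^2},\qquad\theta=\min\big\{\sqrt y,\ 1+|\ln(y/e)|\big\}.
\]
With this notation, the hypothesis reads $e\lambda^2\le\eps D\,\big(k\theta/(epD)\big)^p$.

\begin{lemma}[Moments of the overlap]\label{lem:moments}
For $1\le d\le D$, we have $\E\iprod{\pmb x,\pmb x'}^{pd}\le\big(ep\sqrt{dD}/(k\theta)\big)^{pd}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ld}]
Let $\pmb X=\lambda\pmb x^{\otimes p}$ and $\pmb X'=\lambda(\pmb x')^{\otimes p}$. Section~\ref{sec:hermite} and the multinomial theorem give the formula of \cite{KWB19}:
\[
\sum_{|\beta|=d}(\E_\mu h_\beta)^2=\E\sum_{|\beta|=d}\frac{\pmb X^\beta(\pmb X')^\beta}{\beta!}=\frac{\E\iprod{\pmb X,\pmb X'}^d}{d!}=\frac{\lambda^{2d}}{d!}\,\E\iprod{\pmb x,\pmb x'}^{pd}.
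\]
For $1\le d\le D$, Lemma~\ref{lem:moments} and $d!\ge(d/e)^d$ bound this by
\[
\left[\frac{e\lambda^2}d\Paren{\frac{ep\sqrt{dD}}{k\theta}}^p\right]^d\le\left[\eps\Paren{\frac dD}^{p/2-1}\right]^d\le\eps^d.
\]
Summing over $d$ gives at most $2\eps$. The statement about $f$ follows by expanding $f$ in the Hermite basis and applying the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
The function $(\cosh a-1)/a^2$ is increasing for $a>0$, as its power series shows, and it is less than $1$ at $a=2$. We first check that $\cosh\theta-1\le y$. If $y\ge e$, then $\theta\le\ln y$, so $\cosh\theta\le y$. If $y<e$, then $\theta\le\sqrt y<2$, so $\cosh\theta-1\le\theta^2\le y$.

Now set $a=\theta\sqrt{d/D}\le\theta$. By monotonicity, $\cosh a-1\le(d/D)\,y=npd/k^2$. The variable $\pmb Z=k\iprod{\pmb x,\pmb x'}$ is a sum of $n$ independent symmetric terms in $\{-1,0,1\}$, each non-zero with probability $k^2/n^2$. All moments of $\pmb Z$ are non-negative by symmetry, so we may keep a single term of the exponential series:
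\[
\frac{a^{pd}\,\E\pmb Z^{pd}}{(pd)!}\le\E e^{a\pmb Z}=\Paren{1+\frac{k^2}{n^2}(\cosh a-1)}^n\le e^{pd}.
\]
Hence $\E\pmb Z^{pd}\le(epd/a)^{pd}=(ep\sqrt{dD}/\theta)^{pd}$.
\end{proof}

\appendix
\section{Example: The best seed can mix two spikes}\label{sec:example}

In its first round, Algorithm 3 of \cite{CdO21} maximizes $\iprod{\pmb Y,\bar v^{\otimes p}}$ over $v\in V_t$ on one copy of the data. It then outputs the positions of the $k$ largest entries of $\pmb\alpha(v)$, computed on a second copy. We show that this can fail under \eqref{eq:theirs}.

Let $p=r=2$, $k=t=2m$, $n\ge2k$ and $\lambda_1=\lambda_2=\lambda$. Give each spike $m$ entries equal to $3/\sqrt{5k}$ and $m$ entries equal to $-1/\sqrt{5k}$. These are $(k,\sqrt5)$-sparse unit vectors, and \eqref{eq:theirs} holds with $\kappa=1$ and $\eps=1/126$ for all large $\lambda$.

Without noise, the objective is proportional to
\[
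F(v)=5k\big(\iprod{x_{(1)},v}^2+\iprod{x_{(2)},v}^2\big).
\]
If $v\in V_k$ has at most $m$ non-zero entries in each support, then $F(v)\le18m^2$. Equality holds exactly when $v$ occupies the $2m$ large entries, with a constant sign within each spike. If instead $v$ has $m+i$ non-zero entries in one support, where $1\le i\le m$, then
\[
F(v)\le(3m+i)^2+9(m-i)^2=18m^2-12mi+10i^2<18m^2.
\]
So for every maximizer, the noiseless power step is a positive multiple of $\pm x_{(1)}\pm x_{(2)}$. Its $k$ largest entries, whether ranked by value or by magnitude, consist of $m$ entries from each support and are strictly separated from the rest.

These finitely many strict inequalities persist when the noise is small relative to $\lambda$. Hence, as $\lambda\to\infty$ with $n$ and $k$ fixed, the first output set is neither of the two supports with probability tending to one. Theorem~\ref{thm:main} shows that Algorithm~\ref{alg} succeeds on the same instance.

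\end{document}
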